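# A Pointwise Criterion for Metric Subregularity of Generalized Polyhedral Mappings between Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued mapping between Banach spaces is generalized polyhedral if its graph is a finite union of pieces, each the intersection of a convex polyhedron with a closed affine subspace. For every such mapping, with no closed range assumption, we give a necessary and sufficient condition for metric subregularity at a given point and an exact formula for the modulus. Subregularity at all points is shown to be equivalent to a closed range property of the pieces, and the best constant in the resulting Robinson estimate is determined. If the direction spaces of the pieces differ only by finite dimensional subspaces, these properties are also equivalent to closedness of the range and to an error bound of arbitrary rate at a single point. This case covers piecewise linear mappings, for which it strengthens a theorem of Zheng, Sun and Tang, and generalized polyhedral maximal monotone mappings in Hilbert spaces. Finally, subregularity along a fibre implies bounded subregularity for all generalized polyhedral mappings on $X$ exactly when $X$ is reflexive.

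**Keywords:** Generalized polyhedral mapping, piecewise linear mapping, metric subregularity, closed range.

**2020 Mathematics Subject Classification:** 49J53, 52B60, 90C31.

## 1. Introduction

In finite dimensions, piecewise linear structure alone guarantees an error bound. In infinite dimensions it does not, because a linear operator need not have closed range. This paper determines exactly when the error bound survives for a mapping made of finitely many linear pieces.

Let $F:X\rightrightarrows Y$ be a set-valued mapping between real Banach spaces. Recall that $F$ is *metrically subregular* at $\bar z=(\bar x,\bar y)\in\operatorname{gph}(F)$ if there exist $\kappa,\delta\in(0,+\infty)$ such that
$$d(x,F^{-1}(\bar y))\le\kappa\, d(\bar y,F(x))\quad\forall x\in B(\bar x,\delta).\tag{1}$$
The infimum of these $\kappa$ is the *modulus* $\mu(\bar z)$, with $\mu(\bar z)=+\infty$ if there is none. Robinson [11] proved that if $\operatorname{gph}(F)$ is a finite union of convex polyhedra, then there is a constant $\kappa$ such that, for each $y\in F(X)$ and some $\varepsilon_y>0$,
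$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{whenever } d(y,F(x))<\varepsilon_y.\tag{2}$$
Bounded and global estimates for this class are studied in [13].

A mapping $G:X\to Y$ is *piecewise linear* if $X$ is covered by finitely many convex polyhedra on each of which $G$ agrees with a continuous affine mapping. When $\dim Y=\infty$, Robinson's theorem does not apply to $G$. Zheng, Sun and Tang [14, Theorem 3.3] proved that, for such $G$, subregularity at one point, bounded subregularity at all points, and their *L-closed range property* are equivalent. Their proof splits $G$ into one linear operator and a finite dimensional piecewise linear mapping.

Both classes consist of *generalized polyhedral* mappings in the sense of Bonnans and Shapiro [1, Definition 2.206]: the graph is a finite union of pieces $P_i$, each the intersection of a convex polyhedron with a closed affine subspace. For these mappings the splitting of [14] is not available. Nor can the pieces be treated separately, since a piece with nonclosed range may be compensated by the solution sets of the other pieces (Example 3.8).

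Let $F$ be generalized polyhedral, and let $F_i$ be the mapping with graph $P_i$. We prove the following.

**(a)** Let $I$ be the set of indices of the pieces containing $\bar z$. Then $F$ is metrically subregular at $\bar z$ if and only if
$$\operatorname{conv}\{x_j^*:j\in I\}\cap D^*F_i(\bar z)(Y^*)\neq\emptyset\tag{3}$$
for every $i\in I$ and every choice of normals $x_j^*\in N(F_j^{-1}(\bar y),\bar x)$, $j\in I$. This condition involves only the point $\bar z$ and contains no constant. The same data give $\mu(\bar z)$ exactly (Theorem 3.1).

**(b)** An error bound of any rate at $\bar z$ forces the direction space of some piece through $\bar z$ to have closed projection to $Y$ (Theorem 3.2).

**(c)** $F$ is subregular at all points if and only if every piece of an irredundant representation has this closedness property. In that case (2) holds, and its least constant is the largest of the finitely many values of $\mu(\cdot,y)$ on $F^{-1}(y)$ (Theorem 3.3).

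**(d)** Suppose that the direction spaces of the pieces differ only by finite dimensional subspaces. Then the properties in (c) are also equivalent to closedness of $F(X)$, and to an error bound of any rate at one point (Theorem 3.4). The hypothesis holds whenever some linear map sends $\operatorname{gph}(F)$ injectively onto a convex set.

**(e)** The space $X$ is reflexive if and only if every generalized polyhedral mapping on $X$ that is subregular at all points of a fibre is boundedly subregular at that fibre (Theorem 3.7).

Statement (d) contains [14, Theorem 3.3]. Even for piecewise linear $G$ it weakens the one-point hypothesis, gives the optimal constant, and identifies the L-closed range property with closedness of $G(X)$.

The closest earlier results are as follows. Bonnans and Shapiro [1, Theorem 2.207] proved a Lipschitz estimate for one piece under a closed range assumption. Lim, Tuan and Yen [8] refined the proof and combined it with Robinson's argument to treat affine variational inequalities in Hilbert spaces. Their method gives (2) with an unspecified constant when all pieces have closed range, so that implication is not new.

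For one piece, (3) is the basic constraint qualification of Zheng and Ng [12], who characterized the subregularity of convex mappings by its quantitative version. The passage from a range condition to an inequality has its linear prototype in the theorems of Douglas [5] and Embry [6]. The equality between the infimum of the constants in (2) and the supremum of the local moduli is due to Camacho, Cánovas and Parra [4] for convex graphs and reflexive $X$; see [2, 3] for nonconvex results in this direction. Our proof of (c) uses no convexity of the graph, reflexivity or boundedness of the fibres.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces. The product $X\times Y$ carries the maximum norm and the projections $\pi_X,\pi_Y$. We write $B_X$ for the closed unit ball and $C^\circ$ for the polar of a cone $C$, and we put $d(x,\emptyset)=+\infty$.

A *generalized polyhedron* (cf. [1, 9]) is a nonempty set $P=\{z\in A:\varphi_l(z)\le0,\ l\in\Lambda\}$, where $A$ is a closed affine subspace and the $\varphi_l$ are finitely many continuous affine functions. Their linear parts are denoted by $\varphi_l'$. After imposing on $A$ the equations $\varphi_l=0$ that hold on all of $P$, we may assume that $A$ is the affine hull of $P$. The closed subspace $L=A-A$ is the *direction space* of $P$. For $z\in P$, the tangent cone is
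$$T(P,z)=\mathbb R_+(P-z)=\{h\in L:\varphi_l'(h)\le0\text{ whenever }\varphi_l(z)=0\}.$$
It coincides with $P-z$ near $0$, and the normal cone is $N(P,z)=T(P,z)^\circ$.

For a generalized polyhedral mapping $F$ we fix a representation
$$\operatorname{gph}(F)=\bigcup_{i=1}^mP_i,\qquad P_i=\{z\in A_i:\varphi_l(z)\le0,\ l\in\Lambda_i\},\qquad \Lambda:=\bigcup_{i=1}^m\Lambda_i,\tag{4}$$
where $A_i$ is the affine hull of $P_i$. Let $L_i$ be the direction space of $P_i$, and put
$$E_i:=\{h\in L_i:\varphi_l'(h)=0\ \ \forall l\in\Lambda_i\},\qquad K_i:=\{u\in X:(u,0)\in L_i\}.$$
Then $E_i$ has finite codimension in $L_i$, and $P_i+E_i=P_i$.

We call $P_i$ *L-closed* if $\pi_Y(L_i)$ is closed. The representation is *irredundant* if no piece lies in the union of the others. Any representation becomes irredundant after some pieces are deleted. Two subspaces are *commensurable* if their intersection has finite codimension in each. We call the pieces commensurable if the $L_i$ are pairwise commensurable.

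Given $\bar z=(\bar x,\bar y)\in\operatorname{gph}(F)$, put $I=I(\bar z):=\{i:\bar z\in P_i\}$. For $i\in I$, let
$$T_i:=T(P_i,\bar z),\qquad C_i:=\{u:(u,0)\in T_i\}=T(F_i^{-1}(\bar y),\bar x),$$
$$D^*F_i(\bar z)(y^*):=\{x^*\in X^*:(x^*,-y^*)\in T_i^\circ\}.$$

The first two lemmas are standard.

**Lemma 2.1.** *A nonempty convex set covered by finitely many affine subspaces of a vector space is contained in one of them.*

**Proof.** Suppose that the convex set $\Sigma$ lies in none of $M_1,\dots,M_k$. Take $p_j\in\Sigma\setminus M_j$ and affine functions $\psi_j$ that vanish on $M_j$ and satisfy $\psi_j(p_j)=1$. Each polynomial $\sum_r t^r\psi_j(p_r)$ is nonzero. Hence, for all but finitely many $t>0$, the point $\sum_rt^rp_r/\sum_rt^r\in\Sigma$ lies in no $M_j$. □

**Lemma 2.2.** *Let $L$ be a closed subspace of $X\times Y$ and $V$ a finite dimensional subspace of $Y$. Then $\pi_Y(L)$ is closed if and only if $\pi_Y(L)+V$ is closed. Consequently, if $L$ and $L'$ are commensurable closed subspaces, then $\pi_Y(L)$ is closed if and only if $\pi_Y(L')$ is.*

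**Proof.** Put $R=\pi_Y(L)$. We may assume that $R\cap V=\{0\}$. If $R$ is closed, so is $R+V$. If $R+V$ is closed, the surjection $(z,v)\mapsto\pi_Yz+v$ from $L\times V$ onto $R+V$ is open. It maps $L\times(V\setminus\{0\})$ onto $(R+V)\setminus R$, so $R$ is closed. For the last assertion, apply this to $L\cap L'$. □

The next two lemmas are the basis of the pointwise criterion.

**Lemma 2.3.** *Let $C_1,\dots,C_k$ be cones of the form $\{u\in M:\langle a_l,u\rangle\le0,\ l=1,\dots,p\}$, where $M$ is a closed subspace of $X$ and $a_l\in X^*$. If $\min_jd(u_n,C_j)\to+\infty$, then there exist $x_j^*\in C_j^\circ$ and a subsequence along which $\langle x_j^*,u_n\rangle\to+\infty$ for every $j$.*

**Proof.** By passing to subsequences successively, it suffices to treat one cone $C$. Suppose that $\sup_n\langle x^*,u_n\rangle<+\infty$ for all $x^*\in C^\circ$. Since $(X/M)^*=M^\perp\subset C^\circ$, the uniform boundedness principle gives $w_n\in M$ with $\sup_n\|u_n-w_n\|<+\infty$. Since $a_l\in C^\circ$, each sequence $\langle a_l,w_n\rangle$ is bounded above. Hoffman's lemma [7], applied in the finite dimensional space $M/(M\cap\bigcap_l\ker a_l)$, gives a constant $c$ with
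$$d(w,C)\le c\max\{0,\langle a_1,w\rangle,\dots,\langle a_p,w\rangle\}\quad\forall w\in M.$$
Hence $d(u_n,C)$ is bounded, a contradiction. □

**Lemma 2.4.** *Let $T\subset X\times Y$ be a closed convex cone, $x_1^*,\dots,x_k^*\in X^*$ and $\kappa\ge0$. Then $\min_j\langle x_j^*,u\rangle\le\kappa\|v\|$ for all $(u,v)\in T$ if and only if $(x^*,-y^*)\in T^\circ$ for some $x^*\in\operatorname{conv}\{x_1^*,\dots,x_k^*\}$ and $y^*\in\kappa B_{Y^*}$.*

**Proof.** Sufficiency is clear. For necessity, the convex cone
$$\{\alpha\in\mathbb R^k:\ \exists(u,v)\in T\text{ with }\alpha_j\le\langle x_j^*,u\rangle-\kappa\|v\|\ \ \forall j\}$$
misses the open positive orthant. Separation gives a convex combination $x^*$ of the $x_j^*$ with $\langle x^*,u\rangle\le\kappa\|v\|$ on $T$. Thus the continuous convex function $(u,v)\mapsto\kappa\|v\|-\langle x^*,u\rangle$ attains its minimum over $T$ at $0$. The subdifferential sum rule provides $y^*$. □

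**Lemma 2.5.** *Let $F$ be given by (4) and $\bar z=(\bar x,\bar y)\in\operatorname{gph}(F)$. For all sufficiently small $u\in X$,*
$$d(\bar x+u,F^{-1}(\bar y))=\min_{j\in I}d(u,C_j).\tag{5}$$
*Moreover, $\mu(\bar z)$ is the least $\kappa\in[0,+\infty)$ such that*
$$\min_{j\in I}d(u,C_j)\le\kappa\|v\|\quad\forall i\in I,\ \forall(u,v)\in T_i,\tag{6}$$
*and is $+\infty$ if there is none. In particular, $\mu$ takes finitely many values on $\operatorname{gph}(F)$.*

**Proof.** Take $\delta>0$ such that $\operatorname{gph}(F)-\bar z$ and $\bigcup_{i\in I}T_i$ coincide in $B(0,\delta)$. Both $F^{-1}(\bar y)-\bar x$ and $\bigcup_{j\in I}C_j$ contain $0$, so only points of norm at most $2\|u\|$ matter in computing their distances from $u$. This proves (5) for $\|u\|<\delta/2$.

If (1) holds, then (5) gives (6) for small $(u,v)$, and hence for all $(u,v)$ by homogeneity. Conversely, let (6) hold with $\kappa>0$, let $\|u\|<\min\{\delta/2,\kappa\delta\}$, and let $\bar y+v\in F(\bar x+u)$. If $\|v\|<\delta$, then (5) and (6) give $d(\bar x+u,F^{-1}(\bar y))\le\kappa\|v\|$. If $\|v\|\ge\delta$, this distance is at most $\|u\|\le\kappa\|v\|$. So (1) holds.

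The set of $\kappa$ satisfying (6) is closed. It depends only on $I(\bar z)$ and $\{l\in\Lambda:\varphi_l(\bar z)=0\}$, which proves the last assertion. □

The following lemma replaces compactness. It assigns to a possibly unbounded sequence one point of the fibre whose modulus controls a subsequence.

**Lemma 2.6.** *Suppose that all pieces in (4) are L-closed. Let $(x_n,y_n)\in\operatorname{gph}(F)$ and $y\in Y$ satisfy $0<t_n:=\|y_n-y\|\to0$. Then there exist $\bar x\in F^{-1}(y)$ and a subsequence along which*

(i) *$d(x_n,F^{-1}(y))=O(t_n)$;*

(ii) *$d(x_n,F^{-1}(y))\le\mu(\bar x,y)\,t_n$, provided that $\mu(\bar x,y)<+\infty$.*

**Proof.** We may assume that all $(x_n,y_n)$ lie in one piece $P_i$. The set $\pi_Y(A_i)$ is closed, so it contains $y$. Put $M=\{x:(x,y)\in A_i\}$. The open mapping theorem for $\pi_Y:L_i\to\pi_Y(L_i)$ gives $x_n'\in M$ with $\|x_n'-x_n\|=O(t_n)$.

Put $\psi_l=\varphi_l(\cdot,y)$. Passing to a subsequence, we split $\Lambda$ into three sets $\Lambda^0,\Lambda^+,\Lambda^-$, according as $\psi_l(x_n')/t_n$ is bounded, tends to $+\infty$, or tends to $-\infty$. Since $\psi_l(x_n')=\varphi_l(x_n,y_n)+O(t_n)$, we have $\Lambda_i\cap\Lambda^+=\emptyset$.

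The affine map $\Psi=(\psi_l)_{l\in\Lambda^0}$ sends $M$ onto a finite dimensional affine space. This space contains $0$, because $\Psi(x_n')\to0$. The linear part of $\Psi|_M$ has a bounded right inverse on its finite dimensional range. Hence there exist $u_n\in M$ and $R>0$ with $\Psi(u_n)=0$ and $\|u_n-x_n\|\le Rt_n$. It follows that
$$\psi_l(u_n)/t_n\to\pm\infty\quad\forall l\in\Lambda^\pm.\tag{7}$$
Thus, for large $n$, the point $u_n$ belongs to the convex set
$$\Sigma:=\{u\in M:\ \psi_l(u)=0\ (l\in\Lambda^0),\ \ \psi_l(u)>0\ (l\in\Lambda^+),\ \ \psi_l(u)<0\ (l\in\Lambda^-)\}.$$
Since $\Sigma\subset F_i^{-1}(y)$, this proves (i).

By Lemma 2.1, choose $\bar x\in\Sigma$ such that $\bar z:=(\bar x,y)$ lies in $A_j$ only for those $j$ with $\Sigma\times\{y\}\subset A_j$. For $j\in I(\bar z)$ we then have $\Lambda_j\cap\Lambda^+=\emptyset$ and $\Sigma\times\{y\}\subset P_j$. Moreover, $P_j$ has the same tangent cone $T_j$ at all points of $\Sigma\times\{y\}$. In particular, $i\in I(\bar z)$ and $(x_n-u_n,y_n-y)\in T_i$ for large $n$. If $\mu(\bar z)<+\infty$, Lemma 2.5 gives
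$$\min_{j\in I(\bar z)}d(x_n-u_n,C_j)\le\mu(\bar z)t_n.$$
These distances do not change if $C_j$ is replaced by $C_j\cap2Rt_nB_X$. For large $n$ we have
$$u_n+(C_j\cap2Rt_nB_X)\subset F_j^{-1}(y).$$
Indeed, the inequalities indexed by $\Lambda_j\cap\Lambda^0$ hold by the definition of $C_j$, and those indexed by $\Lambda_j\cap\Lambda^-$ hold by (7). This proves (ii). □

We close this section with a sufficient condition for commensurability.

**Lemma 2.7.** *Let (4) be irredundant. Suppose that a linear map $\Theta$ from $X\times Y$ to a vector space is injective on $\Gamma:=\operatorname{gph}(F)$ and that $\Theta(\Gamma)$ is convex. Then the pieces are commensurable.*

**Proof.** Fix $i$ and $j$. It suffices to show that $L_j$ contains every $h\in L_i$ with $\varphi_l'(h)=0$ for all $l\in\Lambda$. Fix such an $h$, and let $\Gamma_h$ be the union of the pieces $P_k$ with $h\in L_k$. Then $\Gamma_h+\mathbb Rh=\Gamma_h$. Take $p\in P_i$ and a point $q\in P_j$ that lies in no other piece, and define
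$$\gamma(t,s):=\Theta\big((1-t)p+tq+sh\big),\qquad(t,s)\in\mathbb R^2.$$
For $0\le t<1$,
$$\gamma(t,s)=(1-t)\Theta\big(p+\tfrac{s}{1-t}h\big)+t\Theta(q)\in\Theta(\Gamma).$$

Since $\Theta$ is injective on the convex set $P_k$, it is injective on $A_k$. So $\Theta(P_k)$ is cut out of $\Theta(A_k)$ by finitely many affine inequalities, and $\gamma^{-1}(\Theta(P_k))$ is a closed subset of $\mathbb R^2$. Therefore
$$\tau:=\max\{t\in[0,1]:\gamma(t,0)\in\Theta(\Gamma_h)\}$$
exists. Write $\gamma(\tau,0)=\Theta(z)$ with $z\in\Gamma_h$.

Suppose that $\tau<1$. As $\Gamma_h+\mathbb Rh=\Gamma_h$, the map $\gamma$ takes no value in $\Theta(\Gamma_h)$ on $(\tau,1)\times\mathbb R$. This strip is thus covered by the closed sets $\gamma^{-1}(\Theta(P_k))$ with $h\notin L_k$, and so is $\{\tau\}\times\mathbb R$. Hence, for one such $k$ and some $s\ne s'$, both $\Theta(z+sh)$ and $\Theta(z+s'h)$ lie in $\Theta(P_k)$. Since $z+\mathbb Rh\subset\Gamma$, injectivity gives $z+sh,\,z+s'h\in P_k$. Then $h\in L_k$, a contradiction.

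Thus $\tau=1$, and $q=z\in\Gamma_h$. By the choice of $q$, we get $h\in L_j$. □

## 3. Main results

We begin with the criterion at a given point. It requires no closed range assumption.

**Theorem 3.1.** *Let $F$ be given by (4), let $\bar z=(\bar x,\bar y)\in\operatorname{gph}(F)$, and put $N_j:=N(F_j^{-1}(\bar y),\bar x)$ for $j\in I=I(\bar z)$. Then $F$ is metrically subregular at $\bar z$ if and only if*
$$\operatorname{conv}\{x_j^*:j\in I\}\cap D^*F_i(\bar z)(Y^*)\ne\emptyset\quad\forall i\in I,\ \forall(x_j^*)\in\prod_{j\in I}N_j.\tag{8}$$
*In all cases, with $\inf\emptyset=+\infty$,*
$$\mu(\bar z)=\max_{i\in I}\ \sup_{(x_j^*)\in\prod_{j\in I}(N_j\cap B_{X^*})}\ \inf\big\{\|y^*\|:\ D^*F_i(\bar z)(y^*)\cap\operatorname{conv}\{x_j^*:j\in I\}\ne\emptyset\big\}.\tag{9}$$

**Proof.** Since $N_j=C_j^\circ$, we have $d(u,C_j)=\max\{\langle x^*,u\rangle:x^*\in N_j\cap B_{X^*}\}$. Hence (6) holds if and only if
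$$\min_{j\in I}\langle x_j^*,u\rangle\le\kappa\|v\|\quad\forall(u,v)\in T_i$$
for all $i\in I$ and all choices of $x_j^*\in N_j\cap B_{X^*}$. Lemmas 2.4 and 2.5 now give (9). If $\mu(\bar z)<+\infty$, then (8) follows from (9) on multiplying the $x_j^*$ by a common positive factor.

Conversely, let $\mu(\bar z)=+\infty$. Then (6) fails for every $\kappa$. By homogeneity, there exist $i\in I$ and $(u_n,v_n)\in T_i$ with
$$\|v_n\|\le1\quad\text{and}\quad\min_{j\in I}d(u_n,C_j)\to+\infty.$$
By Lemma 2.3 we may assume that there are $x_j^*\in N_j$ with $\langle x_j^*,u_n\rangle\to+\infty$ for all $j\in I$. Then $\langle x^*,u_n\rangle\to+\infty$ for every $x^*\in\operatorname{conv}\{x_j^*:j\in I\}$. On the other hand, $x^*\in D^*F_i(\bar z)(y^*)$ implies $\langle x^*,u_n\rangle\le\langle y^*,v_n\rangle\le\|y^*\|$. So (8) fails. □

We say that $F$ is *qualitatively subregular* at $(\bar x,\bar y)\in\operatorname{gph}(F)$ if there is $\delta>0$ such that, for every sequence in $B(\bar x,\delta)$,
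$$d(\bar y,F(x_n))\to0\quad\Longrightarrow\quad d(x_n,F^{-1}(\bar y))\to0.$$
Every local error bound implies this property, whether its rate is Lipschitz, Hölder, logarithmic or slower.

**Theorem 3.2.** *Let $F$ be given by (4). If $F$ is qualitatively subregular at $\bar z$, then some piece containing $\bar z$ is L-closed.*

**Proof.** Write $K_i\preceq K_j$ if $K_i\cap K_j$ has finite codimension in $K_i$. This relation is reflexive and transitive, and $I=I(\bar z)$ is finite. So there is $i\in I$ such that, for $j\in I$, $K_i\preceq K_j$ implies $K_j\preceq K_i$. We show that $P_i$ is L-closed. By Lemma 2.2 it suffices to show that $\pi_Y(E_i)$ is closed. Put $K=\{u:(u,0)\in E_i\}$, a closed subspace of finite codimension in $K_i$.

Let $\mathcal S$ be the vector space of bounded sequences $(w_n)$ in $X$ for which there exist $v_n\to0$ with $(w_n,v_n)\in E_i$. For such a sequence and any $t>0$, we have $\bar z+t(w_n,v_n)\in P_i$. Taking $t$ small and using qualitative subregularity, (5) and the inclusion $C_j\subset K_j$, we obtain $\min_{j\in I}d(w_n,K_j)\to0$.

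Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Then $\mathcal S$ is the union of the subspaces
$$\mathcal S_j:=\{(w_n)\in\mathcal S:\ \lim\nolimits_{\mathcal U}d(w_n,K_j)=0\},\qquad j\in I.$$
By Lemma 2.1, $\mathcal S=\mathcal S_j$ for some $j$. Constant sequences in $K$ belong to $\mathcal S$, so $K\subset K_j$. Hence $K_i\preceq K_j$, and the choice of $i$ gives $\dim(K_j/K)<\infty$.

Suppose that $\pi_Y(E_i)$ is not closed. Then no estimate $d(u,K)\le c\|v\|$ holds on $E_i$, since such an estimate would make $\pi_Y(E_i)$ isomorphic to the Banach space $E_i/(K\times\{0\})$. So there are $(u_n,v_n)\in E_i$ with
$$d(u_n,K)=1,\qquad\|u_n\|\le2,\qquad v_n\to0.$$
As $(u_n)\in\mathcal S_j$ and $K_j/K$ is finite dimensional, the classes $u_n+K$ converge along $\mathcal U$ in $X/K$ to some $u+K$ with $d(u,K)=1$. Choose $k_n\in K$ with $u_n-k_n\to u$ along $\mathcal U$. Since $(u_n-k_n,v_n)\in E_i$ and $E_i$ is closed, $(u,0)\in E_i$. Thus $u\in K$, a contradiction. □

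We say that $F$ has the *L-closed range property* if it has a representation (4) in which all pieces are L-closed. Corollary 3.5 shows that this extends the definition in [14].

**Theorem 3.3.** *For a generalized polyhedral mapping $F:X\rightrightarrows Y$, the following statements are equivalent.*

(i) *$F$ has the L-closed range property.*

(ii) *There is $\kappa\in[0,+\infty)$ such that for every $y\in F(X)$, (2) holds with some $\varepsilon_y>0$.*

(iii) *For every $y\in F(X)$ and $r>0$ there is $\kappa\in(0,+\infty)$ such that $d(x,F^{-1}(y))\le\kappa\,d(y,F(x))$ for all $x\in F^{-1}(y)+rB_X$.*

(iv) *For every $y\in F(X)$ and $r>0$ there is $\kappa\in(0,+\infty)$ such that the same inequality holds for all $x\in rB_X$.*

(v) *$F$ is metrically subregular at every point of $\operatorname{gph}(F)$.*

(vi) *$F$ is qualitatively subregular at every point of a dense subset of $\operatorname{gph}(F)$.*

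*If they hold, then $F(X)$ is closed and all pieces of every irredundant representation are L-closed. Moreover, for each $y\in F(X)$, the least $\kappa\ge0$ for which (2) holds with some $\varepsilon_y>0$ is*
$$\kappa_y=\max_{x\in F^{-1}(y)}\mu(x,y).\tag{10}$$

**Proof.** Suppose that (i) holds. Lemma 2.6 shows that $F(X)$ is closed. If $F$ were not subregular at some $(\bar x,y)$, there would be $x_n\to\bar x$ and $y_n\in F(x_n)$ with $d(x_n,F^{-1}(y))>n\|y_n-y\|$. Then $y_n\ne y$ and $y_n\to y$, contrary to Lemma 2.6(i). So $\mu$ is finite everywhere. By Lemma 2.5, the maximum in (10) exists and is bounded by a constant independent of $y$.

Suppose that (2) with $\kappa=\kappa_y$ fails for every $\varepsilon_y>0$. Then there are $(x_n,y_n)\in\operatorname{gph}(F)$ with $y_n\to y$ and
$$d(x_n,F^{-1}(y))>\kappa_y\|y_n-y\|.$$
Necessarily $y_n\neq y$, so this contradicts Lemma 2.6(ii). Hence (ii) holds.

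Conversely, let (2) hold at $y$ with some $\kappa$, and let $\bar x\in F^{-1}(y)$. By (5), inequality (6) holds at $(\bar x,y)$ for small $(u,v)$, and therefore for all $(u,v)$. So $\kappa\ge\mu(\bar x,y)$, which proves that $\kappa_y$ is the least constant.

If (ii) holds, then (iii) holds with the constant $\max\{\kappa,r/\varepsilon_y\}$. The implications (iii)⇒(iv)⇒(v)⇒(vi) are immediate.

Finally, suppose that (vi) holds, and take any irredundant representation. For each $i$, the set $\operatorname{gph}(F)\setminus\bigcup_{j\ne i}P_j$ is nonempty and relatively open in $\operatorname{gph}(F)$. It therefore contains a point of qualitative subregularity. Only $P_i$ contains this point, so $P_i$ is L-closed by Theorem 3.2. This gives (i) and the assertion about irredundant representations. □

For commensurable pieces, one point is enough.

**Theorem 3.4.** *Let $F$ have a representation (4) with commensurable pieces. This is the case, in particular, if $F$ is generalized polyhedral and some linear map sends $\operatorname{gph}(F)$ injectively onto a convex set. Then statements (i)–(vi) of Theorem 3.3 are also equivalent to each of the following.*

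(vii) *$F(X)$ is closed.*

(viii) *$F$ is metrically subregular at some point of $\operatorname{gph}(F)$.*

(ix) *$F$ is qualitatively subregular at some point of $\operatorname{gph}(F)$.*

**Proof.** The sufficient condition for commensurability is Lemma 2.7. By Theorem 3.3, (i) implies (vii) and (viii), and clearly (viii) implies (ix). By Lemma 2.2, if one piece is L-closed, then all are. Hence Theorem 3.2 gives (ix)⇒(i).

Suppose that (vii) holds. Put $R=\pi_Y(E_1)$ and take $y_1\in\pi_Y(P_1)$. By commensurability, there is a finite dimensional subspace $V$ of $Y$ such that
$$y_1+R\subset F(X)\subset R+V.$$
Since $F(X)$ is closed and $y_1\in R+V$, we get $\operatorname{cl}R\subset R+V$. Therefore $\operatorname{cl}R=R+(V\cap\operatorname{cl}R)$. By Lemma 2.2, $R$ is closed and $P_1$ is L-closed. So (i) holds. □

**Corollary 3.5.** *Statements (i)–(ix) are equivalent, and when they hold the optimal constant in (2) is given by (9) and (10), in each of the following cases:*

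(a) *$F$ is generalized polyhedral and is single-valued on a convex domain, for example a piecewise linear mapping $G:X\to Y$;*

(b) *$X=Y$ is a Hilbert space and $F$ is generalized polyhedral and maximal monotone.*

*For piecewise linear $G$, statement (i) is equivalent to the L-closed range property of [14].*

**Proof.** In case (a), take $\Theta=\pi_X$. In case (b), take $\Theta(x,y)=x+y$, which maps $\operatorname{gph}(F)$ bijectively onto $X$ by Minty's theorem [10].

By [14, Lemma 2.3], there are a closed subspace $X_1$ of finite codimension in $X$ and a continuous linear $\hat T:X_1\to Y$ such that $G(x)=\hat Tx+G(0)$ on $X_1$. The property in [14] is the closedness of $\hat T(X_1)$. Take an irredundant representation of $\operatorname{gph}(G)$. By Lemma 2.1, $\operatorname{gph}(\hat T)\subset L_i$ for some $i$. Since $\pi_X$ is injective on $L_i$, the subspace $\operatorname{gph}(\hat T)$ has finite codimension in $L_i$. By Lemmas 2.2 and 2.7, $\hat T(X_1)$ is closed if and only if all pieces are L-closed. By Theorem 3.3, this is equivalent to (i). □

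**Remark 3.6.** Commensurability is the exact geometric hypothesis in the following sense. Let $\Gamma=\bigcup_iP_i$ be an irredundant finite union of generalized polyhedra in a Banach space $Z$. For a continuous linear $Q:Z\to\ell_2$, regard $Q|_\Gamma$ as a mapping with empty values outside $\Gamma$. *The pieces are commensurable if and only if every such $Q|_\Gamma$ is subregular either at all points of its graph or at none.*

One direction is Theorem 3.4. For the other, suppose that $\dim L_1/(L_1\cap L_2)=\infty$. Choose unit functionals $z_k^*\in L_2^\perp$ whose restrictions to $L_1$ are linearly independent, and put $Qz=(2^{-k}\langle z_k^*,z\rangle)_{k\ge1}$. Then $Q(L_2)=\{0\}$. By Lemma 2.5 and Theorem 3.3, $Q|_\Gamma$ is subregular at the points lying only in $P_2$. But $Q|_{L_1}$ is compact and of infinite rank, so its range is not closed. By Theorem 3.2, subregularity fails at the points lying only in $P_1$. □

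Theorem 3.3 concerns all fibres at once. For a single fibre, the passage from local to bounded subregularity depends on the space.

**Theorem 3.7.** *For a Banach space $X$, the following statements are equivalent.*

(i) *$X$ is reflexive.*

(ii) *For every Banach space $Y$, every generalized polyhedral $F:X\rightrightarrows Y$ and every $\bar y\in F(X)$ such that $F$ is metrically subregular at $(x,\bar y)$ for all $x\in F^{-1}(\bar y)$, and for every $r>0$, there is $\kappa\in(0,+\infty)$ with*
$$d(x,F^{-1}(\bar y))\le\kappa\,d(\bar y,F(x))\quad\forall x\in rB_X.$$

**Proof.** Let $X$ be reflexive, and suppose that the conclusion of (ii) fails. After passing to a subsequence, there are $(x_n,y_n)$ in one piece $P_i$ such that $x_n$ converges weakly to some $\bar x$ and
$$\frac{d(x_n,F^{-1}(\bar y))}{t_n}\to+\infty,\qquad\text{where }0<t_n:=\|y_n-\bar y\|\to0.$$
Since $P_i$ is weakly closed, $\bar z=(\bar x,\bar y)\in P_i$ and $(x_n-\bar x,y_n-\bar y)\in T_i$. By Lemma 2.5, along a further subsequence there are $j\in I(\bar z)$ and $w_n\in C_j$ with
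$$\|x_n-\bar x-w_n\|\le(\mu(\bar z)+1)t_n.$$
Then $w_n\to0$ weakly. So the inequalities of $P_j$ that are strict at $\bar z$ hold at $(\bar x+w_n,\bar y)$ for large $n$. The other constraints of $P_j$ hold because $w_n\in C_j$. Hence $\bar x+w_n\in F^{-1}(\bar y)$ and $d(x_n,F^{-1}(\bar y))\le(\mu(\bar z)+1)t_n$, a contradiction.

Now let $X$ be nonreflexive. It contains a separable nonreflexive closed subspace $X_0$. Take $\xi\in B_{X_0^{**}}\setminus X_0$. Since $X_0+\mathbb R\xi$ is separable, some sequence $x_k^*\in B_{X_0^*}$ separates its points. Define $Q:X_0\to\ell_2$ and $\bar y\in\ell_2$ by
$$Qx=(2^{-k}\langle x_k^*,x\rangle)_{k\ge1},\qquad\bar y=(2^{-k}\langle\xi,x_k^*\rangle)_{k\ge1}.$$
Then $\bar y\notin Q(X_0)$, while Goldstine's theorem gives $x_n\in B_{X_0}$ with $Qx_n\to\bar y$.

Let $\operatorname{gph}(F)=\operatorname{gph}(Q)\cup\{(0,\bar y)\}$. Then $F^{-1}(\bar y)=\{0\}$, and $\mu(0,\bar y)=0$ by Lemma 2.5. However, $d(\bar y,F(x_n))\to0$, whereas $\liminf_n\|x_n\|\ge\|\bar y\|/\|Q\|>0$. So (ii) fails. □

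The last example shows that convex combinations are needed in (8). It also shows that, without commensurability, every Hölder order can occur.

**Example 3.8.** Let $X=Y=\ell_2$ and $Qx=(2^{-k}x_k)_{k\ge1}$. For nonzero $a,b\in\ell_2$, let $F$ have the three pieces
$$P_1=\operatorname{gph}(Q),\qquad P_2=\{x:\langle a,x\rangle\le0\}\times\{0\},\qquad P_3=\{x:\langle b,x\rangle\le0\}\times\{0\}.$$
The piece $P_1$ is not L-closed. By Theorem 3.2, $F$ is not subregular at $(x,Qx)$ for any $x\ne0$.

At the origin, $N_1=\ell_2$, $N_2=\mathbb R_+a$ and $N_3=\mathbb R_+b$. The ranges of the three coderivatives are $Q(\ell_2)$, $N_2$ and $N_3$. Condition (8) is thus automatic for $i=2,3$. For $i=1$, it holds if the segment $[a,b]$ meets $Q(\ell_2)$. The converse follows by taking $x_2^*=a$, $x_3^*=b$ and $x_1^*\notin Q(\ell_2)+\operatorname{span}\{a,b\}$, which is possible by Lemma 2.2. Hence
$$F\text{ is metrically subregular at }(0,0)\iff[a,b]\cap Q(\ell_2)\ne\emptyset.$$

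For $a=(2^{-k/2})_{k\ge1}$ and $b=e_1-a$, the midpoint of the segment lies in $Q(\ell_2)$, but neither endpoint does. So $F$ is subregular at the origin, and it ceases to be so if either $P_2$ or $P_3$ is removed.

Now let $a=b=(2^{-k\theta})_{k\ge1}$ with $0<\theta<1$. For $x\notin F^{-1}(0)$ we have $F(x)=\{Qx\}$ and $d(x,F^{-1}(0))=\langle a,x\rangle/\|a\|$. If also $\|x\|\le1$, choose $n$ with $2^{-n-1}<\|Qx\|\le2^{-n}$. Then
$$\langle a,x\rangle\le\|Qx\|\sum_{k\le n}2^{k(1-\theta)}+\sum_{k>n}2^{-k\theta}\le c_\theta\|Qx\|^\theta$$
for a constant $c_\theta$ depending only on $\theta$. For any fixed $\delta>0$, the points $x=\delta e_k$ show that no larger exponent works. Thus $F$ has an error bound of exact order $\theta$ at the origin. By Corollary 3.5, this cannot happen for a piecewise linear mapping. □

## References

[1] J. F. Bonnans, A. Shapiro: *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).

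[2] J. Camacho: *Bridging local and semilocal stability: a topological approach*, arXiv:2603.10542 (2026).

[3] J. Camacho, M. J. Cánovas, H. Gfrerer, J. Parra: *Hoffman constant of the argmin mapping in linear optimization*, arXiv:2307.01034 (2023).

[4] J. Camacho, M. J. Cánovas, J. Parra: *From calmness to Hoffman constants for linear semi-infinite inequality systems*, SIAM J. Optim. 32 (2022) 2859–2878.

[5] R. G. Douglas: *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proc. Amer. Math. Soc. 17 (1966) 413–415.

[6] M. R. Embry: *Factorization of operators on Banach space*, Proc. Amer. Math. Soc. 38 (1973) 587–590.

[7] A. J. Hoffman: *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[8] Y. Lim, H. N. Tuan, N. D. Yen: *Local error bounds for affine variational inequalities on Hilbert spaces*, arXiv:2304.08884 (2023).

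[9] N. N. Luan, J.-C. Yao, N. D. Yen: *On some generalized polyhedral convex constructions*, Numer. Funct. Anal. Optim. 39 (2018) 537–570.

[10] G. J. Minty: *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962) 341–346.

[11] S. M. Robinson: *Some continuity properties of polyhedral multifunctions*, Math. Program. Study 14 (1981) 206–214.

[12] X. Y. Zheng, K. F. Ng: *Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces*, SIAM J. Optim. 18 (2007) 437–460.

[13] X. Y. Zheng, K. F. Ng: *Metric subregularity of piecewise linear multifunctions and applications to piecewise linear multiobjective optimization*, SIAM J. Optim. 24 (2014) 154–174.

[14] X. Y. Zheng, Y. Sun, W. Tang: *Metric subregularity for a piecewise linear mapping between two Banach spaces*, J. Convex Analysis 32 (2025) 937–950.
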